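# Group-Blind Admissions Can Be Individually Fair, but Only with a Second Feature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a school that cannot use group membership can give equally skilled applicants equal chances of admission when application features are noisier for one group. We work in the multi-feature Gaussian model of Garg, Li, and Monachou. With one feature, however precise, only a lottery is fair. A second feature changes the answer, because disagreement between features carries information about noise. Apart from a boundary case, a fair, informative policy that is monotone in every feature exists exactly when some monotone score favors each group on average. This criterion covers biased features and unequal test access, and it has a closed form for two features. When every feature is noisier for the same group, error probabilities decay at best exponentially in skill, and we find the optimal exponents. For proportional noise, we construct a policy that is optimal when half the applicants are admitted, and asymptotically optimal at every capacity as skills become dispersed. The merit lost to blindness does not vanish as the groups become identical, and we compute its limit.

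## 1 Introduction

Selective admissions in the United States have recently lost two sources of information. Many schools stopped asking for test scores, and the Supreme Court's 2023 ruling sharply restricted the use of race. We study how these changes interact for a school that wants equally skilled applicants to have equal chances.

**Background.** Garg, Li, and Monachou (2020), henceforth GLM, model an application as a vector of noisy measurements of skill, with group-dependent biases and variances. They call a policy *individually fair* if the probability of admission given true skill does not depend on the group. They prove that a Bayesian school violates this property whenever total precision differs across groups. In their simulations, the violation grows when the school ignores group membership.

A school that observes groups has a remedy: remove the biases, then add noise to the estimates of the better-measured group. Both steps use the applicant's group.

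**Research questions.** *Can a group-blind school be individually fair without resorting to a lottery? Can it do so without ever penalizing a higher grade? How much academic merit does it lose?*

**Contributions.** Our answers identify a role for the test beyond measuring skill: it lets the school see how much an applicant's features disagree.

- *Existence.* With one feature and unequal variances, only a lottery is fair (Proposition 1). With several features, a sign condition on group averages decides whether a monotone fair policy exists, except in a boundary case (Theorem 1). With two or more unbiased features and full access, one always exists.
- *Error rates.* If one group is noisier on every feature, we determine how fast a fair policy's errors can decay. In this case no deterministic monotone policy is both fair and informative (Theorem 2).
- *Academic merit.* For proportional noise, we compute the price of blindness (Theorems 3 and 4). With two features, nearly identical groups, and dispersed skills, blindness at least triples the shortfall from full information.
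- *Access.* Under unequal access, there are settings in which neither requiring nor dropping the test permits a useful monotone fair policy, but making it optional does (Proposition 2).

**Organization.** Section 2 gives the model and Section 3 the main idea. Section 4 states the main results, Section 5 treats access barriers, and Section 6 concludes. Proofs are in the Appendix.

### 1.1 Related Work

**Economics of discrimination.** The model descends from Phelps (1972) and Aigner and Cain (1977). Chan and Eyster (2003) and Ray and Sethi (2010) show that color-blind pursuit of *diversity* leads to random or non-monotone admissions. Diversity is one constraint, whereas individual fairness imposes a constraint at every skill level. Liu and Garg (2021) and Dessein, Frankel, and Kartik (2025) study test-optional policies with other objectives.

**Fairness in machine learning.** Individual fairness in GLM's sense is equalized odds (Hardt, Price, and Srebro 2016) with a continuous target. Woodworth et al. (2017) solve the jointly Gaussian case, which excludes group-dependent variance. Tang and Zhang (2022) give an attainability result for randomized predictors that may use the protected attribute. Lipton, Chouldechova, and McAuley (2018) observe that blind rules under parity constraints implicitly guess the group, as ours do. Divol and Gaucher (2024) characterize optimal blind rules under demographic parity.

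The closest results concern threshold policies. Emelianov et al. (2020) analyze a blind threshold on one signal with differential variance. Cohen, Lipton, and Mansour (2020) show that a common threshold on repeated binary tests cannot equalize error rates across noise levels. In their Gaussian model, they restore parity by testing the noisier group more. Kannan, Roth, and Ziani (2019) prove impossibility results for an admissions and hiring pipeline. We allow all blind policies on a fixed set of features.

**Similar tests.** Dantzig (1940) proved that a fixed-sample test of a normal mean has constant power if its power function is the same for *all* variances. Stein (1945) avoided this obstacle by two-stage sampling. Theorems 2–4 describe what a fixed sample can achieve for *two* variances. Our cancellation device is in the spirit of the constructions of similar tests by Wijsman (1958) and Linnik (1968). To our knowledge, the monotone criterion, the exponents, and the optimal policies are new.

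## 2 Model

Students belong to a group $g\in\{A,B\}$. In both groups, skill is $q\sim\mathcal N(\mu,\sigma^2)$. An application is $\theta=q\mathbf 1+\epsilon$, where the $K$ noise terms $\epsilon_k\sim\mathcal N(\mu_{gk},\sigma_{gk}^2)$ are independent of each other and of $q$. Write $b_k=\mu_{Bk}-\mu_{Ak}$ for the relative bias. The symbols $\mathbb E_g$ and $\mathbb P_g$ refer to group $g$. Throughout, $Z,Z_1,Z_2,\dots$ are independent standard Normals, with density $\phi$ and CDF $\Phi$.

Feature $K$ is the test, which a student has with probability $\gamma_g$, independently of skill and noise. We consider *full access*, $\gamma_A=\gamma_B=1$, and *barriers*, $0<\gamma_B<\gamma_A\le1$ with $K\ge2$. A missing test is recorded as $\theta_K=\epsilon_K=-\infty$.

**Admissions policy.** A *blind policy* is a Borel map $P$ from applications to admission probabilities. It may be designed using the model parameters, but it does not observe $g$. Policies are blind unless stated otherwise. A policy is *deterministic* if it takes values in $\{0,1\}$. It is *monotone* if it is nondecreasing in every feature. Under a monotone policy, nobody gains by lowering a grade or withholding a score.

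**Fairness and academic merit.** Let $p_g(q)=\mathbb E_gP(q\mathbf 1+\epsilon)$. A policy is *fair* if $p_A=p_B=:p$. A fair policy is *informative* if $p$ is not constant, and is a *lottery* otherwise. Fair policies automatically admit the groups in proportion to their sizes.

Given a capacity $C\in(0,1)$, we require $\mathbb E\,p(q)=C$ and define academic merit as $M(P)=\mathbb E[q\,p(q)]/C$. A lottery has merit $\mu$. With $z_C=\Phi^{-1}(1-C)$, observing skill directly gives
$$M_{\rm full}=\mu+\sigma\phi(z_C)/C.$$

**Scores.** A *score* is a real-valued Borel function of the application with $f(\theta+h\mathbf 1)=f(\theta)+h$ for all real $h$. Its *lead* is
$$m(f)=\mathbb E_Bf(\epsilon)-\mathbb E_Af(\epsilon).$$
Since $f(\theta)=q+f(\epsilon)$, the lead is the difference between the two groups' average scores.

A monotone score is bounded in absolute value by a constant plus the largest finite $|\theta_k|$, so $f(\epsilon)$ has all exponential moments. Convex combinations of monotone scores are monotone scores. Hence
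$$\mathcal I=\{m(f): f\text{ is a monotone score}\}$$
is an interval.

## 3 Intuition: The role of disagreement between features

### 3.1 One feature

**Proposition 1 (One feature).** *If $K=1$ and $\sigma_{A1}\ne\sigma_{B1}$, every fair policy is a lottery.*

The noisier group's admission curve is a smoothed copy of the other group's curve. Only a constant bounded function is unchanged by smoothing. This is an instance of the theorem of Choquet and Deny (1960).

### 3.2 Two features

Suppose two features are unbiased, and both are noisier for group $B$. Then $f_1=\max(\theta_1,\theta_2)$ favors $B$ on average, while $f_2=\min(\theta_1,\theta_2)$ favors $A$. A coin flip between them can equalize the means. Fairness at every skill level asks for more.

For a score $f$, let
$$D_f(y)=\mathbb P_B(f(\epsilon)\ge y)-\mathbb P_A(f(\epsilon)\ge y).$$
Let the school draw an index $J$ and a shift $S$ with joint density $\alpha_J(S)$, and admit when $f_J(\theta)+S\ge t$. The gap between the groups at skill $q$ is
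$$(\alpha_1*D_{f_1}+\alpha_2*D_{f_2})(t-q).$$
Because convolution commutes, this vanishes identically if
$$\alpha_1=-h*D_{f_2},\qquad \alpha_2=h*D_{f_1}\tag{1}$$
for some kernel $h$. Since $\int D_f=m(f)$, opposite leads make both densities positive once $h$ is spread out enough.

## 4 Analysis of the baseline model

### 4.1 Monotone policies

**Theorem 1 (Monotone fair policies).** *The following hold under full access and under barriers.*

*(i) Existence: Suppose $\mathcal I$ contains a positive and a negative number. Then there are monotone scores $f_1,f_2$ and a random pair $(J,S)$, independent of the student, such that "admit if $f_J(\theta)+S\ge t$" is monotone, fair, and informative for every $t$. When $t$ fills the capacity,*
$$M(P)\ge M_{\rm full}-\frac{V}{2\sqrt{2\pi}\,C\sigma}.$$
*Neither the construction nor the finite constant $V$ depends on $\mu,\sigma,C$.*

*(ii) Impossibility: If $0\notin\mathcal I$, every monotone fair policy is constant.*

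As skills become dispersed, the policy in (i) approaches full-information merit, while the best fair policy in Proposition 1 stays at $\mu$.

The theorem leaves undecided the case where $0$ is an attained endpoint of $\mathcal I$. Both outcomes occur there. For example, if $K=1$ and $b_1=0$, then $\mathcal I=\{0\}$ and the answer depends on whether the variances agree.

Write $\tau_g^2=\sigma_{g1}^2+\sigma_{g2}^2$.

**Corollary 1 (Closed forms).** *Assume full access.*

*(i) Two features: If $K=2$, the endpoints of $\mathcal I$ are*
$$\tfrac12\Big(b_1+b_2\pm\mathbb E\big|b_2-b_1+(\tau_B-\tau_A)Z\big|\Big).$$

*(ii) Exchangeable features: If $b_k=b$ and $\sigma_{gk}=\sigma_g$ for all $k$, the endpoints are*
$$b\pm|\sigma_B-\sigma_A|\,\mathbb E\max_{k\le K}Z_k.$$

*(iii) Unbiased features: If $K\ge2$ and all $b_k=0$, a monotone, fair, informative policy exists.*

A difference in variance is therefore what lets a monotone blind policy offset a common bias. In (ii), the bias that can be offset grows like $|\sigma_B-\sigma_A|\sqrt{2\ln K}$.

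Without monotonicity, it suffices that the vector of differences
$$r(\theta)=(\theta_2-\theta_1,\dots,\theta_K-\theta_1)$$
has different laws in the two groups. Choose an event $E$ on which those laws differ. For large $c$, the scores $\theta_1\pm c\mathbf 1\{r\in E\}$ have opposite leads, and (1) applies.

### 4.2 Error rates

Under GLM's threshold policies, errors have Gaussian tails in skill. Fair blind policies cannot match this when one group is noisier on every feature.

Suppose $\Delta_k=\sigma_{Bk}^2-\sigma_{Ak}^2>0$ for all $k$, and define
$$\omega=\sum_k\frac1{\Delta_k},\qquad \beta=\sum_k\frac{b_k}{\Delta_k},\qquad \Lambda=\sum_k\frac{b_k^2}{\Delta_k}+\ln\frac{\big(\prod_k\sigma_{Bk}^2\big)\sum_k\sigma_{Bk}^{-2}}{\big(\prod_k\sigma_{Ak}^2\big)\sum_k\sigma_{Ak}^{-2}}.$$

**Theorem 2 (Optimal error exponents).** *Assume full access, $K\ge2$, and all $\Delta_k>0$. The numbers*
$$\kappa_L=\sqrt{\omega\Lambda}-\beta,\qquad \kappa_H=\sqrt{\omega\Lambda}+\beta$$
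*are positive, and the following hold.*

*(i) Limits: No fair informative policy has $p(q)=O(e^{\kappa q})$ as $q\to-\infty$ with $\kappa>\kappa_L$. None has $1-p(q)=O(e^{-\kappa q})$ as $q\to\infty$ with $\kappa>\kappa_H$.*

*(ii) Sharpness: For any $\kappa_1\in(0,\kappa_L)$, $\kappa_2\in(0,\kappa_H)$, and capacity $C$, one fair policy has both $p(q)=O(e^{\kappa_1q})$ as $q\to-\infty$ and $1-p(q)=O(e^{-\kappa_2q})$ as $q\to\infty$.*

*(iii) Randomization: No fair informative policy is both deterministic and monotone.*

For unbiased features, (iii) has a converse. If $\Delta_j\le0\le\Delta_k$ for some $j,k$, there is a nonzero $w\ge0$ with $\sum_iw_i^2\Delta_i=0$, and any threshold on $w\cdot\theta$ is fair. So with full access and no bias, *a deterministic, monotone, fair, informative policy exists exactly when neither group is strictly noisier on every feature.*

### 4.3 The price in academic merit

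We now assume full access, $K\ge2$, no relative bias, and proportional noise: $\sigma_{Bk}^2=\lambda\sigma_{Ak}^2$ with $\lambda>1$. Subtracting the common means, we take all $\mu_{gk}=0$. Define
$$s^{-2}=\sum_k\sigma_{Bk}^{-2},\qquad T=s^2\sum_k\frac{\theta_k}{\sigma_{Bk}^2},\qquad W=\sum_k\frac{(\theta_k-T)^2}{\sigma_{Bk}^2},\qquad \delta^2=s^2\Big(1-\frac1\lambda\Big).$$
Here $T$ is the usual weighted average and $W$ measures disagreement. Let $F$ be the $\chi^2_d$ CDF with $d=K-1$. Set
$$U(v)=F(\lambda F^{-1}(v)),\qquad \bar u(x)=\mathbb E\,u(x+\delta Z).$$

A group-aware fair policy can do no better than the best policy for group $B$ alone. It attains this bound by adding $\delta Z$ to group $A$'s averages and using a threshold. Its merit is
$$M_{\rm aware}=\mu+\frac{\sigma^2}{\sqrt{\sigma^2+s^2}}\,\frac{\phi(z_C)}{C}.$$
Let $M_{\rm blind}$ be the supremum of merit over fair blind policies.

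Call $u$ *balanced* if $u(x)+u(-x)=1$. Define balanced functions by
$$u_0(x)=0,\qquad u_{j+1}(x)=U^{-1}(\bar u_j(x))\qquad(x<0).$$
On $x<0$ they increase to a limit $u^*$, which we also extend to be balanced. Put
$$V^*=4\int_0^\infty x\,u^*(-x)\,dx.$$
The *reversal policy* $P^*_t$ admits when $T>t$ and rejects otherwise, but reverses that decision whenever
$$F(W)\le u^*(-|T-t|).$$
It overrules the cutoff for applicants whose features agree unusually well.

**Theorem 3 (Optimal blind policy).** *For every $\lambda>1$, the policy $P_t^*$ is fair and $0<V^*<\infty$.*

*(i) Exact optimality: If $C=1/2$, then $M(P^*_\mu)=M_{\rm blind}$.*

*(ii) All capacities: For every $C$, as $\sigma\to\infty$ with the noise fixed,*
$$M_{\rm aware}-M_{\rm blind}\sim\frac{\phi(z_C)}{2C\sigma}\,V^*.$$
*The reversal policy that fills the capacity attains this asymptotic.*

For comparison, $M_{\rm full}-M_{\rm aware}\sim\phi(z_C)s^2/(2C\sigma)$. Blindness thus costs as much as raising the noise variance from $s^2$ to $s^2+V^*$.

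One might expect this cost to disappear as $\lambda\downarrow1$. However, as the disparity shrinks, so does the information about groups contained in $W$, and the two effects have the same order. To describe the limit, define
$$H(v)=wF'(w)\ \text{ at }w=F^{-1}(v),\qquad \Gamma(v)=2\Big(\int_0^{\min(v,1-v)}H\Big)^{1/2}.$$
Let $\Psi$ solve $\Psi'=\Gamma(\Psi)$ with $\Psi(0)=1/2$, and let $\xi$ be an independent random variable with CDF $\Psi$. Write $M_\ell$ for the merit from admitting the top fraction $C$ according to $q+sZ+\ell\xi$.

**Theorem 4 (The price of blindness is discontinuous).**

*(i) Guarantee: For every $\lambda>1$, with $\ell^2=\delta^2/\ln\lambda$, we have $M_{\rm blind}\ge M_\ell$ and $V^*\le\ell^2\operatorname{Var}\xi$.*

*(ii) Limit: Fix $\mu,\sigma,C$ and group $B$'s variances. As $\lambda\downarrow1$,*
$$M_{\rm blind}\to M_s<M_{\rm aware},\qquad V^*\to s^2\operatorname{Var}\xi.$$

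*(iii) Size: If $K=2$, then $2\le\operatorname{Var}\xi\le2.34$. As $K\to\infty$, $\operatorname{Var}\xi=\Theta(K^{-1/2})$.*

At $\lambda=1$, a threshold on $T$ is fair and blindness is free. With two features, an arbitrarily small difference in noise raises the effective noise variance to at least about $3s^2$.

## 5 Extension: Access barriers

Under barriers, the school can require the test, drop it, or make it optional. For $K=2$, let
$$G_g(r)=\mathbb P_g(\epsilon_2-\epsilon_1>r)=\gamma_g\,\Phi\Big(\frac{\mu_{g2}-\mu_{g1}-r}{\tau_g}\Big).$$

**Proposition 2 (Testing policies with barriers).** *Assume barriers and $K=2$.*

*(i) Required: A monotone fair policy that rejects everyone without a score admits nobody.*

*(ii) Dropped: If $\sigma_{A1}\ne\sigma_{B1}$, a fair policy that ignores the test is a lottery.*

*(iii) Optional: The endpoints of $\mathcal I$ are $-\infty$ and $b_1+\int(G_B-G_A)^+$. In particular, if $b_1\ge0$ and $\tau_B>\tau_A$, a monotone, fair, informative policy exists for every test bias $b_2$ and every $\gamma_B>0$.*

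Among students who submit a score, large disagreements are concentrated in the noisier group. A score that rewards only very large positive disagreements can therefore favor that group, however limited its access.

## 6 Conclusion

For a group-blind school, a second feature can make the difference between a lottery and a useful fair policy. The resulting policies have unavoidable costs: when one group is noisier throughout, they must randomize or violate monotonicity, and their errors have heavy tails compared with threshold policies.

Our results concern exact fairness with known parameters. The discontinuity in Theorem 4 depends on exactness, since an ordinary threshold is nearly fair when $\lambda$ is close to one. The policies are designed using group statistics, and we make no claim about their legal status. We have not determined the best merit among monotone policies, or the exact optimum for general noise and capacity.

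## References

- Aigner, D., and G. Cain (1977). Statistical theories of discrimination in labor markets. *ILR Review* 30.
- Chan, J., and E. Eyster (2003). Does banning affirmative action lower college student quality? *American Economic Review* 93.
- Choquet, G., and J. Deny (1960). Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris* 250.
- Cohen, L., Z. Lipton, and Y. Mansour (2020). Efficient candidate screening under multiple tests and implications for fairness. arXiv:1905.11361.
- Dantzig, G. (1940). On the non-existence of tests of "Student's" hypothesis having power functions independent of $\sigma$. *Ann. Math. Statist.* 11.
- Dessein, W., A. Frankel, and N. Kartik (2025). Test-optional admissions. arXiv:2304.07551.
- Divol, V., and S. Gaucher (2024). Demographic parity in regression and classification within the unawareness framework. arXiv:2409.02471.
- Emelianov, V., N. Gast, K. Gummadi, and P. Loiseau (2020). On fair selection in the presence of implicit variance. *EC*.
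- Garg, N., H. Li, and F. Monachou (2020). Dropping standardized testing for admissions trades off information and access. arXiv:2010.04396; journal version in *Management Science*.
- Hardt, M., E. Price, and N. Srebro (2016). Equality of opportunity in supervised learning. arXiv:1610.02413.
- Kannan, S., A. Roth, and J. Ziani (2019). Downstream effects of affirmative action. arXiv:1808.09004.
- Linnik, Yu. (1968). *Statistical Problems with Nuisance Parameters.* AMS.
- Lipton, Z., A. Chouldechova, and J. McAuley (2018). Does mitigating ML's impact disparity require treatment disparity? *NeurIPS*.
- Liu, Z., and N. Garg (2021). Test-optional policies: Overcoming strategic behavior and informational gaps. arXiv:2107.08922.
- Phelps, E. (1972). The statistical theory of racism and sexism. *American Economic Review* 62.
- Ray, D., and R. Sethi (2010). A remark on color-blind affirmative action. *J. Public Economic Theory* 12.
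- Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. *Ann. Math. Statist.* 16.
- Tang, Z., and K. Zhang (2022). Attainability and optimality: The equalized odds fairness revisited. arXiv:2202.11853.
- Wijsman, R. (1958). Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.* 29.
- Woodworth, B., S. Gunasekar, M. Ohannessian, and N. Srebro (2017). Learning non-discriminatory predictors. arXiv:1702.06081.

## Appendix A. Proofs of statements

### A.1 Auxiliary lemma

A *randomized score* is a score drawn from a finite list, independently of the student. When $f(\epsilon)$ has all exponential moments, define
$$R_f(\kappa)=\int e^{\kappa y}D_f(y)\,dy=\frac{\mathbb E_Be^{\kappa f(\epsilon)}-\mathbb E_Ae^{\kappa f(\epsilon)}}{\kappa}.$$
This function is continuous, with $R_f(0)=m(f)$.

**Lemma A.1.** *Let $f_1,f_2$ be such randomized scores. Suppose $R_{f_1}>0>R_{f_2}$ on $[-\kappa_2,\kappa_1]$, where $\kappa_1,\kappa_2>0$. Then there is an independent pair $(J,S)$ such that $N=f_J(\epsilon)+S$ has the same law in both groups. This law has a density bounded by a constant times $\min(e^{-\kappa_1x},e^{\kappa_2x})$.*

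*Proof.* For $a>0$, let $\psi(x)$ be $ax$ truncated to $[-\kappa_2,\kappa_1]$, and let $h(x)=\exp(-\int_0^x\psi)$. Put $k=\max(\kappa_1,\kappa_2)$.

We have $h(x-y)/h(x)=\exp\int_{x-y}^x\psi$. This exponent differs from $y\psi(x)$ by at most $ay^2/2$, and both are bounded by $k|y|$. Hence
$$\sup_x\left|\frac{(h*D_{f_i})(x)}{h(x)}-R_{f_i}(\psi(x))\right|\le\frac a2\int y^2e^{k|y|}\,|D_{f_i}(y)|\,dy.$$
For small $a$, the functions $\alpha_1,\alpha_2$ in (1) are therefore positive and bounded by a multiple of $h$. Scale them to have total mass one, and let them be the joint density of $(J,S)$. Then
$$\mathbb P_B(N\ge x)-\mathbb P_A(N\ge x)=(\alpha_1*D_{f_1}+\alpha_2*D_{f_2})(x)=0.$$
The function $h$ satisfies the claimed density bound. Adding a variable with all exponential moments preserves that bound. ∎

The policy "admit if $f_J(\theta)+S\ge t$" then has $p_A(q)=p_B(q)=\mathbb P(N\ge t-q)$. It is fair and informative, and $t$ can be chosen to fill any capacity.

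### A.2 Existence (Proofs from Sections 3, 4.1, and 5)

*Proof of Proposition 1.* By symmetry, assume $\Delta=\sigma_{B1}^2-\sigma_{A1}^2>0$. Fairness gives $p(q)=\mathbb E\,p(q+b_1+\sqrt\Delta Z)$. Iterating,
$$p(q)=\mathbb E\,p(q+nb_1+\sqrt{n\Delta}\,Z).$$
So $|p(q)-p(q')|$ is at most the total variation distance between $\mathcal N(q,n\Delta)$ and $\mathcal N(q',n\Delta)$. This distance tends to zero. ∎

*Proof of Theorem 1, Part (i).* Choose monotone scores with $m(f_1)>0>m(f_2)$. By continuity, Lemma A.1 applies with small $\kappa_1,\kappa_2$. The resulting policy is an average of monotone policies, so it is monotone.

Let $V=\operatorname{Var}N$, $N'=N-\mathbb EN$, and $t'=t-\mathbb EN$. The admission decision is $Y=\mathbf 1\{q+N'\ge t'\}$. The full-information decision $Y^*$ has the same mean $C$. Therefore
$$C(M_{\rm full}-M(P))=\mathbb E[(q-t')(Y^*-Y)]\le\mathbb E[(q-t')(\mathbf 1\{q\ge t'\}-Y)].$$
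Given $N'$, the last integrand equals $|q-t'|$ on an interval of length $|N'|$ with endpoint $t'$, and vanishes elsewhere. The density of $q$ is at most $1/(\sqrt{2\pi}\sigma)$. So the expectation is at most $V/(2\sqrt{2\pi}\sigma)$. ∎

*Proof of Theorem 1, Part (ii).* Let $P$ be monotone and fair.

*Step 1: The limits $P^\pm=\lim_{h\to\pm\infty}P(\theta+h\mathbf 1)$ do not depend on $\theta$.* By monotonicity, each limit takes one value $P_1^\pm$ on applications with a test and one value $P_0^\pm$ on those without. Under barriers, letting $q\to\pm\infty$ in $p_A=p_B$ gives
$$(\gamma_A-\gamma_B)(P_1^\pm-P_0^\pm)=0.$$
This proves the claim. If $P^-=P^+$, then $P$ is constant, so assume $P^-<P^+$.

*Step 2: We decompose $P$ into thresholds on scores.* For $v\in(P^-,P^+)$, put
$$f_v(\theta)=-\inf\{h:P(\theta+h\mathbf 1)>v\}.$$
By Step 1, this is a real-valued monotone score. It is jointly Borel in $(v,\theta)$, because the infimum can be taken over rational $h$.

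Except possibly when $q=-f_v(\theta)$, we have $P(\theta+q\mathbf 1)>v$ exactly when $f_v(\theta)\ge-q$. Thus, for almost every $q$,
$$p_g(q)=P^-+\int_{P^-}^{P^+}\mathbb P_g(f_v(\epsilon)\ge-q)\,dv.$$
Fairness gives $\int D_{f_v}(y)\,dv=0$ for almost every $y$.

*Step 3: The leads average to zero.* Couple noise vectors $\epsilon^A,\epsilon^B$ so that $B$ has a test only if $A$ does. Let $X$ be the largest $|\epsilon_k^B-\epsilon_k^A|$ over coordinates where $\epsilon_k^B$ is finite.

Since $\epsilon^B\le\epsilon^A+X\mathbf 1$, we have $f_v(\epsilon^B)\le f_v(\epsilon^A)+X$. Hence $\int D_{f_v}^+\le\mathbb EX<\infty$, uniformly in $v$. We may therefore exchange the integrals over $v$ and $y$, obtaining
$$\int_{P^-}^{P^+}m(f_v)\,dv=0.$$
If the interval $\mathcal I$ excluded zero, all these leads would have the same strict sign, a contradiction. ∎

*Proof of Corollary 1.* (i) For $K=2$, the monotone scores are exactly the functions $f(\theta)=\theta_1+\zeta(\theta_2-\theta_1)$ with $\zeta$ nondecreasing and 1-Lipschitz. With $G_g$ as in Section 5,
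$$m(f)=b_1+\int\zeta'(G_B-G_A).\tag{2}$$
Optimizing over $0\le\zeta'\le1$ gives the endpoints
$$b_1+\tfrac12\int(G_B-G_A)\pm\tfrac12\int|G_B-G_A|.$$
The first integral is $b_2-b_1$. The second is the $L^1$ distance between the two quantile functions, which is $\mathbb E|b_2-b_1+(\tau_B-\tau_A)Z|$.

(ii) Couple the groups by $\epsilon_k^g=\mu_{gk}+\sigma_gZ_k$. Every monotone score satisfies
$$\min_k(\epsilon_k^B-\epsilon_k^A)\le f(\epsilon^B)-f(\epsilon^A)\le\max_k(\epsilon_k^B-\epsilon_k^A).$$
Taking expectations gives the stated bounds. They are attained by the scores $\max_k(\theta_k-\mu_{Ak})$ and $\min_k(\theta_k-\mu_{Ak})$.

(iii) Use only the first two features. If $\tau_A\ne\tau_B$, apply (i) and Theorem 1. Otherwise, $\epsilon_1+\epsilon_2$ has the same law in both groups, and a threshold on $\theta_1+\theta_2$ is fair. ∎

*Proof of Proposition 2.* In (i), Step 1 above gives $P^+=P_0^+=0$, so $P=0$. Part (ii) is Proposition 1.

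For (iii), the monotone scores have the same form as before, with a finite value $\zeta(-\infty)$ and a jump
$$c=\lim_{r\to-\infty}\zeta(r)-\zeta(-\infty)\ge0.$$
The jump adds $c(\gamma_B-\gamma_A)$ to (2), so $\inf\mathcal I=-\infty$.

The supremum is attained by $c=0$ and $\zeta'=\mathbf 1\{G_B>G_A\}$. This choice is admissible because $G_B<G_A$ near $-\infty$. If $\tau_B>\tau_A$, then $G_B>G_A$ near $+\infty$, so the integral is positive and Theorem 1 applies. ∎

### A.3 Error exponents (Proofs from Section 4.2)

Let $\phi_g$ be the density of $\epsilon$ in group $g$, and set
$$L_g(\theta,\kappa)=\int e^{-\kappa q}\phi_g(\theta-q\mathbf 1)\,dq.$$

**Lemma A.2.** *Under the assumptions of Theorem 2, $\kappa_L,\kappa_H>0$. The ratio $L_B/L_A$ depends on $\theta$ only through $r(\theta)$, and*
$$\min_\theta\frac{L_B(\theta,\kappa)}{L_A(\theta,\kappa)}=\exp\left(\frac{(\kappa+\beta)^2}{2\omega}-\frac\Lambda2\right).$$
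*The ratio tends to infinity as $|r(\theta)|\to\infty$, uniformly for bounded $\kappa$.*

*Proof.* We have $L_g(\theta+h\mathbf 1,\kappa)=e^{-\kappa h}L_g(\theta,\kappa)$, which gives the claim about $r(\theta)$.

Let $\Sigma_g$ be the noise covariance and $\Delta=\Sigma_B-\Sigma_A$. Gaussian integration shows that $\ln L_A$ is quadratic in $\theta$ with Hessian $-Q$, where
$$Q=\Sigma_A^{-1}-\frac{\Sigma_A^{-1}\mathbf 1\mathbf 1^\top\Sigma_A^{-1}}{\mathbf 1^\top\Sigma_A^{-1}\mathbf 1}.$$
This matrix is positive semidefinite with kernel $\mathbb R\mathbf 1$. Hence $x=\nabla_\theta\ln L_A$ is an affine bijection from the values of $r(\theta)$ onto the hyperplane $x\cdot\mathbf 1=-\kappa$.

For $X\sim\mathcal N(b,\Delta)$ we have $L_B(\theta,\kappa)=\mathbb E\,L_A(\theta-X,\kappa)$. With $v=\Delta^{-1}b-x$, it follows that
$$\frac{L_B}{L_A}=\mathbb E\,e^{-x\cdot X-X^\top QX/2}=\frac{\exp\big(\frac12v^\top(\Delta^{-1}+Q)^{-1}v-\frac12b^\top\Delta^{-1}b\big)}{\sqrt{\det(\mathrm{Id}+\Delta Q)}}.$$
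This gives the divergence claim.

The vector $v$ ranges over the hyperplane $v\cdot\mathbf 1=\kappa+\beta$, and $\mathbf 1^\top(\Delta^{-1}+Q)\mathbf 1=\omega$. By Cauchy–Schwarz, the minimum of the quadratic form in $v$ is $(\kappa+\beta)^2/\omega$. The matrix determinant lemma gives
$$\det(\mathrm{Id}+\Delta Q)=\frac{\det\Sigma_B}{\det\Sigma_A}\cdot\frac{\mathbf 1^\top\Sigma_B^{-1}\mathbf 1}{\mathbf 1^\top\Sigma_A^{-1}\mathbf 1},$$
which proves the formula.

Since $K\ge2$, we have $Q\ne0$, so this determinant exceeds one. Thus $\Lambda>b^\top\Delta^{-1}b\ge\beta^2/\omega$, and both exponents are positive. ∎

The minimum in Lemma A.2 is below one for $\kappa\in(-\kappa_H,\kappa_L)$ and above one outside the closure of this interval.

*Proof of Theorem 2, Part (i).* By fairness and Tonelli's theorem,
$$\int e^{-\kappa q}p(q)\,dq=\int P\,L_A\,d\theta=\int P\,L_B\,d\theta.$$
For $\kappa>\kappa_L$, we have $L_B\ge cL_A$ with $c>1$. The common value is positive, so it must be infinite. A bound $p(q)=O(e^{\kappa'q})$ at $-\infty$ with $\kappa'>\kappa_L$ would make it finite for $\kappa\in(\kappa_L,\kappa')$, a contradiction.

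For the other tail, apply the same argument to $1-P$ with $\kappa<-\kappa_H$. ∎

*Proof of Theorem 2, Part (ii).* By Lemma A.1, it suffices to find randomized scores with $R_{f_1}>0>R_{f_2}$ on $[-\kappa_2,\kappa_1]$. We construct $f_2$ first.

*Step 1: We choose sets that are typical of each group.* For a ball $E\subset\mathbb R^{K-1}$, put
$$a_E(\kappa)=\int_E(L_B-L_A)((0,r),\kappa)\,dr.$$
Adding $t\mathbf 1\{r(\theta)\in E\}$ to the score $\theta_1$ changes $R_f(\kappa)$ by
$$a_E(\kappa)\,\frac{e^{\kappa t}-1}{\kappa}.$$
By Lemma A.2, continuity, and compactness, there are $\eta>0$, points $0=k_0<\dots<k_n=\kappa_1$, and balls $E_0,\dots,E_n$ with two properties:

- $a_{E_0}\ge\eta$ on $[-\kappa_2,\kappa_1]$;
- for $j\ge1$, $a_{E_j}\le-\eta$ on the $\eta$-neighborhood $I_j$ of $[k_{j-1},k_j]$.

*Step 2: We define the score.* Let $c=1/(n+1)$ and let $\nu$ be large. Start from $\theta_1$ and make at most one modification. With probability $c$, subtract $\nu$ on $E_0$. For each $j\ge1$, with probability
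$$c_j=c\,e^{-\nu(k_0+\dots+k_{j-1})},$$
add $j\nu$ on $E_j$. Writing $T_j=c_j(e^{j\nu\kappa}-1)/\kappa>0$, we get
$$R_{f_2}(\kappa)=R_{\theta_1}(\kappa)+c\,a_{E_0}(\kappa)\frac{e^{-\nu\kappa}-1}{\kappa}+\sum_{j=1}^na_{E_j}(\kappa)T_j.$$
On $[-\kappa_2,\kappa_1]$, the first term is bounded and the second is negative.

*Step 3: The sum is negative for $\kappa\ge0$.* Let $e_j=j\kappa-(k_0+\dots+k_{j-1})$, so that $e_{j+1}-e_j=\kappa-k_j$. If $\kappa\in[k_{i-1},k_i]$, then $e_i$ is maximal, and $e_j\le e_i-\eta$ whenever $\kappa\notin I_j$. Moreover,
$$\frac{T_j}{T_i}=e^{\nu(e_j-e_i)}\,\frac{1-e^{-j\nu\kappa}}{1-e^{-i\nu\kappa}}.$$
It follows that $T_i\ge T_1\ge c\nu$, and that $T_j\le ne^{-\nu\eta}T_i$ whenever $\kappa\notin I_j$. All terms with $\kappa\in I_j$ are negative. For large $\nu$, the sum over $j$ is therefore at most $-\eta c\nu/2$, uniformly in $\kappa$.

*Step 4: The $E_0$ term dominates for $\kappa<0$.* That term is at most $-c\eta\nu$. For $j\ge2$, we have $T_j\le n\nu e^{-\nu k_1}$. The term $j=1$ is negative if $\kappa\in I_1$, and otherwise $T_1\le c/\eta$.

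Thus $R_{f_2}<0$ on the whole interval for large $\nu$. To construct $f_1$, cover $[-\kappa_2,0]$ instead of $[0,\kappa_1]$ and reverse all shifts. The same estimates apply with $\kappa$ replaced by $-\kappa$, and give $R_{f_1}>0$. ∎

*Proof of Theorem 2, Part (iii).* An informative deterministic policy rejects some application $\theta^0$. If it is monotone, every admitted application has $\theta_k>\theta_k^0$ for some $k$. Hence
$$p(q)\le\sum_k\mathbb P_A(q+\epsilon_k>\theta_k^0).$$
This decays faster than every exponential as $q\to-\infty$, contradicting Part (i). ∎

### A.4 Academic merit (Proofs from Section 4.3)

Call $u:\mathbb R\to[0,1]$ *feasible* if, almost everywhere,
$$\bar u\le U(u)\qquad\text{and}\qquad1-\bar u\le U(1-u).\tag{3}$$

**Lemma A.3.** *The functions $u(x)=\mathbb E_B[P\mid T=x]$ arising from fair policies are exactly the feasible functions. The feasible set is convex, and invariant under translations and under $u\mapsto1-u(-\cdot)$.*

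*Proof.* In either group, the residual $\theta-T\mathbf 1$ is independent of $(q,T)$. In group $B$, $T\mid q\sim\mathcal N(q,s^2)$ and $W\sim\chi_d^2$. In group $A$, $T\mid q\sim\mathcal N(q,s^2/\lambda)$ and $\lambda W\sim\chi_d^2$.

Put $a(x)=\mathbb E_A[P\mid T=x]$. Then $p_A$ and $p_B$ are the convolutions of $a$ and $\bar u$, respectively, with $\mathcal N(0,s^2/\lambda)$. Gaussian convolution is injective on bounded functions. So $P$ is fair exactly when $a=\bar u$ almost everywhere.

The likelihood ratio of the residual in group $A$ relative to group $B$ is $\lambda^{d/2}e^{-(\lambda-1)W/2}$, which decreases in $W$. Also $\mathbb P_B(F(W)\le v)=v$ and $\mathbb P_A(F(W)\le v)=U(v)$. So $U$ is concave, and the Neyman–Pearson lemma gives $a\le U(u)$ and $1-a\le U(1-u)$.

Conversely, let $u$ be feasible. At $T=x$, admit when $F(W)\in[v,v+u(x)]$. As $v$ runs over $[0,1-u(x)]$, group $A$'s admission probability moves continuously from $U(u(x))$ to $1-U(1-u(x))$. Choose the least $v$ at which it equals $\bar u(x)$.

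The last assertions follow from (3) and the concavity of $U$. ∎

Let $n(x)$ be the $\mathcal N(\mu,\sigma^2+s^2)$ density, $t_C$ its upper $C$-quantile, and $\rho=\sigma^2/(\sigma^2+s^2)$. The capacity and merit of a fair policy can be computed in group $B$ alone:
$$\int un=C,\qquad M(P)=\mu+\frac\rho C\int(x-\mu)u(x)n(x)\,dx.$$
Subtracting from the merit of the threshold at $t_C$ gives
$$\frac C\rho\big(M_{\rm aware}-M(P)\big)=\int|x-t_C|\,\big|u(x)-\mathbf 1\{x>t_C\}\big|\,n(x)\,dx.\tag{4}$$

**Lemma A.4.** *The function $\Psi$ is a balanced CDF with values in $(0,1)$. With $\eta=H(1/2)$,*
$$\tfrac12e^{-\sqrt d\,x}\le\Psi(-x)\le\tfrac12e^{-2\sqrt\eta\,x}\qquad(x\ge0).\tag{5}$$
*If $\ell^2=\delta^2/\ln\lambda$, then $\Psi(\cdot/\ell)$ is feasible.*

*Proof.* Differentiation gives $H'(v)=(d-F^{-1}(v))/2$. So $H$ is concave, and $H(0)=H(1)=0$. For $v\le1/2$,
$$2\eta v\le H(v)\le dv/2,\qquad\text{hence}\qquad2\sqrt\eta\,v\le\Gamma(v)\le\sqrt d\,v.$$
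Together with the symmetry of $\Gamma$, this proves the first claims and (5).

We have $\Psi''=2H(\Psi)$ on $x<0$ and $\Psi''\le0$ on $x>0$. So $u=\Psi(\cdot/\ell)$ has a Lipschitz derivative and satisfies $u''\le2H(u)/\ell^2$ almost everywhere.

Let $u^{(\tau)}(x)=\mathbb E\,u(x+\sqrt\tau Z)$. By the heat equation and Jensen's inequality,
$$\partial_\tau u^{(\tau)}(x)=\tfrac12\,\mathbb E\,u''(x+\sqrt\tau Z)\le H(u^{(\tau)}(x))/\ell^2.$$
By the definition of $H$, this says $\partial_\tau\ln F^{-1}(u^{(\tau)})\le1/\ell^2$. Integrating over $[0,\delta^2]$ gives $F^{-1}(\bar u)\le\lambda F^{-1}(u)$, which is the first inequality in (3). The second follows because $u$ is balanced. ∎

*Proof of Theorem 3.*

*Step 1: On $x<0$, $u^*$ lies below every balanced feasible function.* Let $k$ be the $\mathcal N(0,\delta^2)$ density. For balanced $u$ and $x<0$,
$$\bar u(x)=\Phi(x/\delta)+\int_{-\infty}^0u(y)\,[k(x-y)-k(x+y)]\,dy.$$
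The bracket is nonnegative, so the recursion is order-preserving on $x<0$. Since $u_1>u_0$ there, the sequence increases, and its limit satisfies $U(u^*)=\overline{u^*}$ on $x<0$.

A balanced feasible $u$ satisfies $u\ge U^{-1}(\bar u)$. By induction, $u\ge u_j$ almost everywhere on $x<0$, for every $j$. In particular,
$$0<u^*(x)\le\Psi(x/\ell)\qquad(x<0).$$
Hence $0<V^*\le\ell^2\operatorname{Var}\xi<\infty$.

*Step 2: The reversal policy is fair.* At $T=t+x$, group $B$ is admitted with probability $u^*(x)$. Group $A$ is admitted with probability $U(u^*(x))$ if $x<0$, and $1-U(u^*(-x))$ if $x>0$. Both equal $\overline{u^*}(x)$, which is the fairness condition.

*Step 3: $u^*$ minimizes every even weighted error.* If $u$ is feasible, then $(u(x)+1-u(-x))/2$ is balanced and feasible. By Step 1, every even $w\ge0$ satisfies
$$\int w\,|u-\mathbf 1_{(0,\infty)}|\ge\int w\,|u^*-\mathbf 1_{(0,\infty)}|.\tag{6}$$
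If $C=1/2$, then $t_C=\mu$ and $P^*_\mu$ fills the capacity. Equations (4) and (6), with $w(y)=|y|n(\mu+y)$, prove Part (i).

*Step 4: We prove Part (ii).* As $\sigma\to\infty$, we have $\rho\to1$, and $\sigma n(t_C+y)\to\phi(z_C)$ uniformly for bounded $y$. Apply (4) and (6) with $w(y)=|y|\mathbf 1\{|y|\le R\}$, then let $R\to\infty$. Since $\int|y|\,|u^*-\mathbf 1_{(0,\infty)}|=V^*/2$, we obtain
$$\liminf\ \sigma C(M_{\rm aware}-M_{\rm blind})\ge\phi(z_C)V^*/2.$$

For the reverse bound, choose $t$ so that $P_t^*$ fills the capacity. Since $u^*-\mathbf 1_{(0,\infty)}$ is integrable and $\sup n\to0$, we have $(t-\mu)/\sigma\to z_C$. Now
$$\begin{aligned}\frac C\rho\big(M_{\rm aware}-M(P_t^*)\big)&=\int(x-t)\big(\mathbf 1\{x>t_C\}-u^*(x-t)\big)n(x)\,dx\\&\le\int|y|\,\big|u^*(y)-\mathbf 1\{y>0\}\big|\,n(t+y)\,dy.\end{aligned}$$
Multiply by $\sigma$ and apply dominated convergence. ∎

*Proof of Theorem 4, Part (i).* By Lemmas A.3 and A.4, $\Psi((x-t)/\ell)$ arises from a fair policy. Its admission curve is $\mathbb P(q+sZ+\ell\xi\ge t)$, so it attains $M_\ell$. The bound on $V^*$ was proved in Step 1 above. ∎

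*Proof of Theorem 4, Part (ii).* Since $\ell\to s$, Part (i) gives $\liminf M_{\rm blind}\ge M_s$ and $\limsup V^*\le s^2\operatorname{Var}\xi$. Equation (4) gives $M_s<M_{\rm aware}$.

For the reverse bounds, let $\lambda_i\downarrow1$ and let $u^i$ be feasible for $\lambda_i$. Pass to a subsequence converging weak-$*$ in $L^\infty$ to some $u$ with $0\le u\le1$.

*Step 1: The limit satisfies, as a distribution,*
$$-2H(1-u)\le s^2u''\le2H(u).\tag{7}$$
We have $\partial U/\partial\ln\lambda=H(U)$, and $H$ is uniformly continuous. So $(U(v)-v)/\ln\lambda\to H(v)$ uniformly in $v$.

Integrate the first inequality of (3) against a smooth, compactly supported $\chi\ge0$:
$$\int u^i\,\frac{\bar\chi-\chi}{\ln\lambda_i}\le\int\chi H(u^i)+o(1).$$
Since $\delta^2/\ln\lambda\to s^2$, the fraction converges in $L^1$ to $s^2\chi''/2$. Since $H$ is concave and continuous, $\limsup\int\chi H(u^i)\le\int\chi H(u)$. This gives the upper bound in (7). The lower bound follows by applying the same argument to $1-u^i$. In particular, $u$ has a version with a Lipschitz derivative.

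*Step 2: We show that $s|u'|\le\Gamma(u)$.* Suppose $u'(x_0)>0$, and consider the maximal interval around $x_0$ on which $u'>0$. By (7), the energy
$$s^2(u')^2-4\int_0^uH$$
is nonincreasing on this interval. There are points approaching its left end along which $u'\to0$. This follows from continuity if that end is finite, and from the boundedness of $u$ otherwise. So the energy at $x_0$ is at most zero.

The same argument applied to $1-u(-\cdot)$ bounds $s^2u'(x_0)^2$ by $4\int_0^{1-u(x_0)}H$. Applying both arguments to $u(-\cdot)$ handles negative derivatives. This proves the claim.

Since $\Gamma(v)\le\sqrt d\min(v,1-v)$, Gronwall's inequality shows that $0<u<1$ unless $u\equiv0$ or $u\equiv1$. Outside these two cases,
$$x\mapsto x/s-\Psi^{-1}(u(x))\quad\text{is nondecreasing.}\tag{8}$$

*Step 3: We bound the merit.* Take the $u^i$ to fill the capacity and to be within $o(1)$ of optimal. Capacity and merit pass to the weak-$*$ limit, so $\int un=C$ and (8) applies.

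Choose $t$ so that $u_\Psi(x)=\Psi((x-t)/s)$ also fills the capacity. By (8), $u_\Psi-u$ changes sign at most once, from negative to positive. Since $\int(u_\Psi-u)n=0$, it follows that
$$\int(x-\mu)(u_\Psi-u)\,n\ge0.$$
Hence $\limsup M_{\rm blind}\le M_s$.

*Step 4: We bound $V^*$.* Take $u^i$ to be the function $u^*$ for $\lambda_i$. The limit is balanced, so $u(0)=1/2$, and (8) gives $u(x)\ge\Psi(x/s)$ for $x<0$. For every $R$,
$$\liminf V^*\ge4\int_0^Rx\,\Psi(-x/s)\,dx.$$
Letting $R\to\infty$ gives $\liminf V^*\ge s^2\operatorname{Var}\xi$. ∎

*Proof of Theorem 4, Part (iii).* Since $\operatorname{Var}\xi=4\int_0^\infty x\Psi(-x)\,dx$, the bounds (5) give
$$\frac2d\le\operatorname{Var}\xi\le\frac1{2\eta}.$$
For $d=1$, we have $\eta=z\phi(z)$ with $z=\Phi^{-1}(3/4)$. So $\eta>0.214$ and $\operatorname{Var}\xi\le2.34$.

For general $d$, let $H_{\max}=\max H=dF'(d)$. By Stirling's formula, $H_{\max}\sim\sqrt{d/(4\pi)}$. Concavity gives $2\eta\ge H_{\max}$.

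Also $\Psi'\le\Gamma(1/2)\le\sqrt{2H_{\max}}$, and a density bounded by $c$ has variance at least $1/(12c^2)$. Therefore
$$\frac1{24H_{\max}}\le\operatorname{Var}\xi\le\frac1{H_{\max}},$$
which is $\Theta(K^{-1/2})$. ∎
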